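# Additive Models with Homogeneous Components When the Allocation of Inputs Is Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm earns the sum of several homogeneous revenue functions, one for each product. We ask what can be learned about these functions when only total revenue and the totals of $d\ge2$ inputs are recorded. Suppose that the functions are concave and common to all firms, that the totals are exogenous and vary over a cube, and that each firm divides its inputs optimally. If the degrees of homogeneity are distinct and lie in $(0,1)$, then the number of products, their degrees and their technologies are identified without price data. Suppose further that the degrees are separated from each other and from 0 and 1, that revenues are bounded, and that marginal products are bounded below on the region of interest. Then the decomposition is Lipschitz stable in $L^p$. With sub-Gaussian errors, the minimax $L^2$ rate for each technology is $n^{-2/(d+3)}$, the same as for a firm with one product. No smoothness is assumed. The division of revenue among products and the elasticity of scale have the slower minimax $L^1$ rate $n^{-1/(d+3)}$. For smooth, strictly curved technologies of known degrees we also give an explicit two-step estimator that is asymptotically normal.

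## 1 Introduction

Shape restrictions are usually imposed on a nonparametric regression to make its estimates more precise. Homogeneity is a good example. Tripathi and Kim (2003) show that it lowers the effective dimension by one. Härdle, Kim and Tripathi (2001) extend this to the additive model $Y=f_1(X)+f_2(Z)+\varepsilon$, and estimate a twice differentiable homogeneous component with $d$ arguments at the rate $n^{-2/(d+3)}$. They let the two degrees differ, having in mind a firm that makes two products from separately recorded inputs.

Inputs are seldom recorded that way. A farm reports its total labor and feed, but not how much went to milk and how much to meat. This paper asks whether the components can still be estimated when only the sum of their arguments is observed. The model is

$$
Y_i=F(W_i)+\varepsilon_i,\qquad F(w)=\max\Big\{\sum_{j=1}^J f_j(x^j):\ x^j\in\mathbb R^d_+,\ \sum_{j=1}^J x^j=w\Big\}, \tag{1.1}
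$$

where $f_j$ is concave and homogeneous of degree $\alpha_j$. We observe total revenue $Y_i$ and total inputs $W_i$ and nothing else. Since $f_j$ measures revenue, the degrees may differ because of returns to scale or because of constant demand elasticities.

Here homogeneity is a source of identification. Products with different degrees expand at different speeds as the firm grows, and this is enough to separate them, even if there are more products than inputs. Our main result is that, under conditions A1–A3 below, the separation costs nothing in the rate. Each $f_j$ can be estimated at the rate $n^{-2/(d+3)}$ with $J$ and the degrees unknown, and this rate is optimal. It holds even though the revenue that a given firm earns from each product can be estimated only at the rate $n^{-1/(d+3)}$.

Unobserved allocations are a long-standing problem in production analysis. Chambers and Just (1989) recover them from profit functions estimated with price data. De Loecker, Goldberg, Khandelwal and Pavcnik (2016) use single-product firms. Orr (2022), Valmari (2023) and Caselli, Chatterjee and Li (2026) combine optimality conditions with product-level output data and a model of demand. Scholz (2025) obtains set identification without demand assumptions. These recent papers allow unobserved productivity that is correlated with inputs, which (1.1) does not. On the other hand, we use no product-level data, prices, single-product firms or parametric forms. We know of no earlier identification result or rate in this setting.

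The tools have the following sources. The duality facts of Section 2.1 are classical (Lau, 1972; Rockafellar, 1970). Aguiar, Kashaev and Allen (2023) use duality to transfer estimation error from profit functions to production sets. For a single support function the rate $n^{-2/(d+3)}$ is due to Guntuboyina (2012). Our difficulty is that regression controls $F$ only in an integral norm, whereas the Legendre transform is an isometry for the supremum norm. The way around this was suggested by an inequality in Kähler geometry, conjectured by Guedj (2014) and proved by Darvas (2015, Theorem 3). Its toric case compares $L^p$ distances between Legendre transforms with integrals against Monge–Ampère measures. We need a local version in which the measure comes from one summand, and we prove it directly. The Jacobian bound in that proof is of the kind used by McCann (1997).

Section 2 explains identification and defines the estimators. Section 3 states the main theorems. Section 4 applies them to product revenues and the elasticity of scale. The proofs are collected in the Appendix.

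## 2 Estimation

### 2.1 Shadow Prices and Least Squares

Let $d\ge2$, write $\mathbb R^d_{++}=(0,\infty)^d$ and $\mathbf 1=(1,\dots,1)$, and read vector inequalities coordinatewise. A *technology of degree* $\alpha$ is a continuous concave function $f:\mathbb R^d_+\to[0,\infty)$, not identically zero, with $f(tx)=t^\alpha f(x)$ for $t>0$. It is automatically nondecreasing. A *firm* is a list $\theta=(f_1,\dots,f_J)$ of technologies with degrees $0<\alpha_1<\dots<\alpha_J<1$. Its revenue function $F=F_\theta$ is concave and nondecreasing.

For $q\in\mathbb R^d_{++}$ define the profit function
$$\pi_j(q)=\max_{x\ge0}\{f_j(x)-q\cdot x\}.$$
It is positive, convex and nonincreasing, and $f_j(x)=\inf_q\{\pi_j(q)+q\cdot x\}$. The maximizers, called *demands*, form the set $-\partial\pi_j(q)$. Put $b_j=\alpha_j/(1-\alpha_j)$. Rescaling $x$ shows that $\pi_j$ is homogeneous of degree $-b_j$, and that every demand $x$ at $q$ satisfies

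$$
q\cdot x=\alpha_jf_j(x),\qquad f_j(x)=(1+b_j)\pi_j(q). \tag{2.1}
$$

The firm's profit function $\Pi(q)=\max_w\{F(w)-q\cdot w\}$ equals $\sum_j\pi_j(q)$. Its maximizers, the *total demands*, are the sums of the product demands and form the set $-\partial\Pi(q)$. In particular,

$$
\Pi(\lambda q)=\sum_{j=1}^J\lambda^{-b_j}\pi_j(q),\qquad\lambda>0. \tag{2.2}
$$

Thus the model is additive with homogeneous components in the space of shadow prices.

Identification follows. Demands at $\lambda q$ tend to zero as $\lambda\to\infty$, so $F$ on $(0,1)^d$ determines the left side of (2.2) for all large $\lambda$. Distinct powers of $\lambda$ are linearly independent. Hence $J$, the $b_j$, the $\pi_j$ and the $f_j$ are determined.

The degrees have to be distinct. Two products of degree $\alpha$ combine through (1.1) into one technology $g$ of degree $\alpha$. For every $t\in(0,1)$, the pair $t^{1-\alpha}g$, $(1-t)^{1-\alpha}g$ yields the same $g$.

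Our first estimator is least squares over a net. Section 3 specifies a class $\Theta$ of firms and a closed cube $B\subset(0,1)^d$. Let $\Theta_n\subset\Theta$ be a smallest set such that every $F_\theta$, $\theta\in\Theta$, is within $n^{-2/(d+3)}$ of some $F_\tau$, $\tau\in\Theta_n$, uniformly on $B$. Set

$$
\hat\theta=\arg\min_{\tau\in\Theta_n}\sum_{i:\,W_i\in B}\{Y_i-F_\tau(W_i)\}^2. \tag{2.3}
$$

This estimator determines the optimal rate but is not meant for computation.

### 2.2 Two-Step Procedure

When the technologies are smooth and the degrees are known, an explicit estimator is available. It applies the numeraire argument of Härdle, Kim and Tripathi (2001) to shadow prices. Write
$$U(q)=(q_1/q_d,\dots,q_{d-1}/q_d),\qquad \zeta_l(q)=q_d^{-b_l},\qquad \beta_l(v)=\pi_l(v,1).$$
With $Q_i=\nabla F(W_i)$, equation (2.2) gives

$$
Y_i-Q_i\cdot W_i=\sum_{l=1}^J\zeta_l(Q_i)\,\beta_l(U(Q_i))+\varepsilon_i. \tag{2.4}
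$$

This is a varying coefficient model (Hastie and Tibshirani, 1993) whose regressors must be estimated. Fix a product $j$ and a bundle $x\in\mathbb R^d_{++}$, and let $q^*=\nabla f_j(x)$. The target is $f_j(x)=\pi_j(q^*)+q^*\cdot x$. Fix also a closed box $K\subset(0,1)^d$ with nonempty interior.

*First step.* From the first $n_0=\lfloor n/\log n\rfloor$ observations, compute a pilot estimate $\hat q(\cdot)$ of $\nabla F$ on $K$. Let $\Lambda$ be a compact set of $J$-tuples $\lambda$ of distinct positive numbers. For each tuple, define weights $c_k(\lambda)$ by the nonsingular generalized Vandermonde system
$$\sum_{k=1}^Jc_k(\lambda)\lambda_k^{-1-b_l}=1\{l=j\},\qquad l=1,\dots,J.$$
These weights extract the demand of product $j$ from total demands at $J$ proportional prices. Obtain $\hat q^*$ by minimizing, to within $1/n$,

$$
\sum_k|\hat q(w^k)-\lambda_kq|+\Big|\sum_kc_k(\lambda)w^k-x\Big| \tag{2.5}
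$$

over $q\in\mathbb R^d_{++}$, $\lambda\in\Lambda$ and $w^1,\dots,w^J\in K$.

*Second step.* Let $\varphi$ be a continuous, compactly supported density on $\mathbb R^{d-1}$. Let $\chi\ge0$ be a continuous function that is positive exactly on the interior of $K$. Let $m(t)$ list the monomials of degree less than $s$, beginning with 1, where $s$ is the order of smoothness. For $i>n_0$ with $W_i\in K$, put
$$\hat Q_i=\hat q(W_i),\qquad T_i=\{U(\hat Q_i)-U(\hat q^*)\}/h.$$
Regress $Y_i-\hat Q_i\cdot W_i$ on $\zeta(\hat Q_i)\otimes m(T_i)$ with weights $\chi(W_i)\varphi(T_i)$. If $\check\beta_j$ is the coefficient of $\zeta_j(\hat Q_i)\cdot1$, set

$$
\check f_j(x)=\zeta_j(\hat q^*)\check\beta_j+\hat q^*\cdot x. \tag{2.6}
$$

By the envelope theorem, errors in the shadow prices enter (2.4) and (2.6) only quadratically.

## 3 Asymptotic Theory

Fix $\eta\in(0,1/2)$. The class $\Theta$ consists of all firms, with any number of products, that satisfy the first two of the following conditions.

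**A1.** The degrees lie in $[\eta,1-\eta]$ and differ from each other by at least $\eta$.

**A2.** For every $j$, $f_j(\mathbf 1)\le1/\eta$. Almost everywhere on $K$, all partial derivatives of $f_1,\dots,f_J$ and $F$ are at least $\eta$.

**A3.** The pairs $(W_i,Y_i)$ are i.i.d. The vector $W$ has a density that is bounded away from zero on compact subsets of $(0,1)^d$. For all real $t$, $E(e^{t\varepsilon}\mid W)\le e^{\bar\sigma^2t^2/2}$.

For small $\eta$ the class contains Cobb–Douglas and CES technologies. It also allows kinks, flat pieces of isoquants and nonunique optimal allocations.

Write $\|\cdot\|_{p,A}$ for the Lebesgue $L^p$ norm on $A$. For two firms put $L_p(\theta,\tilde\theta)=1$ if $J\ne\tilde J$, and otherwise

$$
L_p(\theta,\tilde\theta)=\sum_j\big(|\alpha_j-\tilde\alpha_j|+\|f_j-\tilde f_j\|_{p,K}\big).
$$

**Theorem 1.** *There are a closed cube $B\subset(0,1)^d$ and a constant $C$, depending only on $d$, $\eta$ and $K$, such that*
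$$
L_p(\theta,\tilde\theta)\le C\,\|F_\theta-F_{\tilde\theta}\|_{p,B}
$$
*for all $\theta,\tilde\theta\in\Theta$ and $1\le p<\infty$.*

Although the decomposition passes through the shadow prices $\nabla F$, it loses no derivative and needs no bound on curvature. The cube $B$ stays away from the axes, so the result does not rest on arbitrarily small firms or on firms with zero inputs.

**Theorem 2.** *(i) Under A1–A3 the estimator (2.3) satisfies*
$$
\sup_{\theta\in\Theta}E\,L_2(\hat\theta,\theta)^2\le Cn^{-4/(d+3)},
$$
*where $C$ depends only on $d,\eta,K,\bar\sigma$ and the infimum of the density of $W$ on $B$.*

*(ii) Fix degrees $0<\alpha_1<\dots<\alpha_J<1$ and an index $j$. Let $W$ be uniform on $(0,1)^d$, and let $\varepsilon$ be standard normal and independent of $W$. If $\eta$ is small enough, there is $c>0$ such that, for all large $n$,*
$$
\inf_{\hat f_j}\ \sup_{\theta}\ E\|\hat f_j-f_j\|_{2,K}^2\ge cn^{-4/(d+3)}.
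$$
*The supremum may be restricted to firms in $\Theta$ that have these degrees and whose other technologies are known Cobb–Douglas functions.*

The case $J=1$ shows that this is the rate for a single concave homogeneous regression function. The additional products, the hidden allocation and the unknown degrees affect only the constant. For the degrees themselves, part (i) is only an upper bound.

One product with constant returns can be added, provided that it is active among the firms observed.

**Corollary 3.** *Suppose every firm consists of some $\theta\in\Theta$ and one further technology $f_0$ of degree one, with $f_0(\mathbf 1)\le1/\eta$. Suppose that, for almost every $x\in K$, $\nabla f_0(x)\ge\eta\mathbf 1$ and all total demands of $\theta$ at the price $\nabla f_0(x)$ lie in $[0,1/2]^d$. Then Theorem 1 and, under A3, Theorem 2(i) hold for this class, with $j=0$ included in $L_p$.*

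For the two-step estimator we replace A1 and A2 by the following conditions.

**A4.** The degrees are known, distinct and in $(0,1)$. On $\mathbb R^d_{++}$ each $f_l$ is strictly increasing in every input. Each $\pi_l$ has $s\ge3$ continuous derivatives and a positive definite Hessian.

**A5.** The density of $W$ and $\sigma^2(w)=E(\varepsilon^2\mid W=w)$ are continuous and positive on $(0,1)^d$. The ray through $q^*$ meets $\nabla F(\operatorname{int}K)$, and $\Lambda$ contains a tuple with $\lambda_kq^*\in\nabla F(K)$ for all $k$.

**A6.** The bandwidth is $h=h_0n^{-1/(2s+d-1)}$ with $h_0>0$, and $\sup_K|\hat q-\nabla F|=o_p(h^{s/2})$.

The ray condition says that some firm in the interior of $K$ gives product $j$ a bundle proportional to $x$. Any sufficiently large $\Lambda$ then meets A5. A local polynomial gradient estimate has uniform error $O_p\{(\log n_0/n_0)^{(s-1)/(2s+d)}\}$ (Stone, 1982). This meets A6, because $2(s-1)/(2s+d)>s/(2s+d-1)$ for $s\ge3$ and every $d$.

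Let $v^*=U(q^*)$, let $g$ be the density of $(U(Q_i),Q_{id})$, and let $w_\rho$ be the total demand at the price $\rho(v^*,1)$. Define $J\times J$ matrices by

$$
\Gamma_{kl}=\int\rho^{-b_k-b_l}\chi(w_\rho)g(v^*,\rho)\,d\rho,\qquad
\Omega_{kl}=\int\rho^{-b_k-b_l}\chi^2(w_\rho)\sigma^2(w_\rho)g(v^*,\rho)\,d\rho.
$$

Put $M=\int mm^\top\varphi$, and let $\varphi_*(t)$ be the first entry of $M^{-1}m(t)\varphi(t)$.

**Theorem 4.** *Under A3–A6,*
$$
\sqrt{nh^{d-1}}\,\{\check f_j(x)-f_j(x)-\mathrm{BIAS}\}\ \xrightarrow{d}\ N\Big(0,\ \zeta_j(q^*)^2\,(\Gamma^{-1}\Omega\Gamma^{-1})_{jj}\int\varphi_*^2\Big),
$$
*where*
$$
\mathrm{BIAS}=h^s\zeta_j(q^*)\sum_{|\nu|=s}\frac{D^\nu\beta_j(v^*)}{\nu!}\int t^\nu\varphi_*(t)\,dt.
$$
*The same limit holds if the true $\nabla F$ and $q^*$ replace the first-step estimates.*

The rate $n^{-s/(2s+d-1)}$ is that of a regression on $d-1$ variables. The leading bias involves product $j$ alone.

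## 4 Application

### 4.1 Setup

Härdle, Kim and Tripathi (2001) use their estimates to compute the elasticity of scale of livestock farms. We study theoretically how well this quantity, and the revenue from each product, can be estimated in (1.1).

Let $F$ be differentiable at $w\in K$ with positive gradient $q$. Then $w$ is a total demand at $q$, so every optimal allocation of $w$ consists of product demands at $q$. By (2.1), the revenue $y_j(w)$ from product $j$ and the elasticity of scale $e(w)$ are

$$
y_j(w)=(1+b_j)\,\pi_j(\nabla F(w)),\qquad e(w)=\frac{w\cdot\nabla F(w)}{F(w)}=\frac{\sum_j\alpha_jy_j(w)}{\sum_jy_j(w)}. \tag{4.1}
$$

Let $\hat y_j$ and $\hat e$ be these functions for the firm $\hat\theta$ of (2.3), with $\hat y_j=0$ if $\hat\theta$ has fewer than $j$ products.

### 4.2 Results

When the allocation is recorded, the last expression in (4.1) involves only values of the components, so $e$ inherits their rate. This fails when the allocation is hidden.

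**Theorem 5.** *(i) Under A1–A3,*
$$
\sup_{\theta\in\Theta}E\Big(\|\hat e-e\|_{1,K}+\sum_{j\le J}\|\hat y_j-y_j\|_{1,K}\Big)\le Cn^{-1/(d+3)}.
$$
*(ii) In the setting of Theorem 2(ii) with $J\ge2$, the minimax risks for the losses $\|\hat e-e\|_{1,K}$ and $\sum_j\|\hat y_j-y_j\|_{1,K}$ are both at least $cn^{-1/(d+3)}$ for large $n$.*

So the revenue that a product would yield from a given bundle is easier to learn than the revenue that it yields in a given firm. The latter depends on the firm's shadow prices to first order.

## 5 Conclusion

If inputs are allocated optimally and degrees of homogeneity are separated, firm totals suffice to estimate each product's technology at the single-product rate. The hidden allocation does slow down the estimation of product revenues and scale elasticities. Our constants depend on the gap between the degrees, and we have not determined this dependence sharply. We have also not treated productivity shocks that the firm sees before it allocates its inputs.

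## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1–4 they depend only on $d$, $\eta$ and $K$.

### Preliminaries

Let $\theta\in\Theta$. Then $J\le\bar J=\lfloor1/\eta\rfloor$. Let $G$ be one of $f_1,\dots,f_J,F$. Concavity and nonnegativity give $x_i\partial_iG(x)\le G(x)\le\eta^{-2}$ on $(0,1)^d$. Hence $\nabla G$ lies, almost everywhere on $K$, in a fixed cube $P=[\eta,C]^d$.

Euler's identity and A2 give $f_j(\mathbf 1)\ge c$. Trying bundles $t\mathbf 1$ then gives $\pi_j\ge c$ on $P$. A demand $x$ at $q\in P$ satisfies
$$\eta\|x\|_\infty\le q\cdot x\le f_j(x)\le\|x\|_\infty^{\alpha_j}/\eta,$$
so $|x|\le C$. Thus $c\le\pi_j\le C$ on $P$, and $\pi_j$ is $C$-Lipschitz there.

Demands of product $j$ are homogeneous of degree $-1-b_j$ in the price. We can therefore fix $\lambda_0\ge\eta^{-2}$ such that all total demands at $\lambda q$ lie in $[0,1/2]^d$ whenever $\theta\in\Theta$, $q\in P$ and $\lambda\ge\lambda_0$. Put
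$$\lambda_k=2^k\lambda_0\quad(0\le k<2\bar J),\qquad c_0=\lambda_{2\bar J-1}^{-1/\eta}.$$
Since $1+b_j\le1/\eta$, we have $c_0\le\lambda_k^{-1-b_j}$ for all $j$ and $k$. Let $B\subset(0,1)^d$ be a closed cube whose interior contains $K$, and also every $w$ with $c_0x/8\le w\le\frac34\mathbf 1$ for some $x\in K$.

We also record a consequence of A4. The maps $-\nabla\pi_l$ and $-\nabla\Pi$ are injective with invertible derivatives. Their images are open subsets of $\mathbb R^d_+$, and so lie in $\mathbb R^d_{++}$. The $f_l$, and therefore $F$, are strictly increasing on $\mathbb R^d_{++}$, so their supergradients there are positive. It follows that these maps are $C^{s-1}$ diffeomorphisms of $\mathbb R^d_{++}$, with inverses $\nabla f_l$ and $\nabla F$.

In Lemmas 2 and 3, $\theta,\tilde\theta\in\Theta$, $D=\tilde F-F$ and $\Delta=\tilde\Pi-\Pi$.

**Lemma 1 (Separation along a price ray).** *Let $\mu_k=\sum_{j\le J}a_j\lambda_k^{-b_j}$, where the degrees satisfy A1 and the $a_j$ lie in the interval $[c,C]$ found above for $\pi_j$. Define $\tilde\mu_k$ in the same way. Then $\sum_k|\mu_k-\tilde\mu_k|$ is bounded below by a positive constant if $J\ne\tilde J$, and by a positive constant times $\sum_j(|a_j-\tilde a_j|+|\alpha_j-\tilde\alpha_j|)$ if $J=\tilde J$.*

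*Proof.* This is the classical argument for Prony's problem. Pass to the smooth coordinates $t_j=2^{-b_j}$ and $a_j'=a_j\lambda_0^{-b_j}$. Then $\mu_k=\sum_ja'_jt_j^k$. So the $\mu_k$ determine $\sum_ja_j'R(t_j)$ for every polynomial $R$ of degree less than $2\bar J$.

By Lagrange interpolation, the map from parameters to $(\mu_k)$ is injective, also across different $J$. The images for different $J$ are thus disjoint compact sets, which proves the first claim.

A null vector $(\dot a',\dot t)$ of the differential satisfies $\sum_j\{\dot a'_jR(t_j)+a_j'\dot t_jR'(t_j)\}=0$ for all such $R$. By Hermite interpolation it is zero. If the second claim failed along two sequences of parameters, compactness and injectivity would give subsequences with a common limit. Their normalized differences would accumulate at a unit null vector of the differential, a contradiction. ∎

**Lemma 2 (Midpoint inequality).** *If $w$ and $\tilde w$ are total demands of $\theta$ and $\tilde\theta$ at $q$, then*
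$$
D(w)\le\Delta(q)\le2D\Big(\frac{w+\tilde w}2\Big)-D(w).
$$

*Proof.* First, $\tilde\Pi(q)\ge\tilde F(w)-q\cdot w=\Pi(q)+D(w)$. Next, with $\bar w=(w+\tilde w)/2$, concavity gives
$$
2\tilde F(\bar w)\ge\tilde F(w)+\tilde F(\tilde w)=D(w)+\Pi(q)+\tilde\Pi(q)+2q\cdot\bar w.
$$
Subtract the inequality $2F(\bar w)\le2\Pi(q)+2q\cdot\bar w$. ∎

**Lemma 3 (From revenue errors to profit errors).** *Let $G$ be one of $f_1,\dots,f_J,F$. For every $k$ and $1\le p<\infty$,*
$$
\|\Delta(\lambda_k\nabla G(\cdot))\|_{p,K}\le3(2/c_0)^d\,\|D\|_{p,B}.
$$

*Proof.* **Step 1: a pointwise bound.** Let $\pi_G$ be the profit function of $G$, that is, $\pi_j$ or $\Pi$. Define
$$
u=\sum_l\lambda_k^{-1-b_l}\pi_l-c_0\pi_G,\qquad\tilde u=\sum_l\lambda_k^{-1-\tilde b_l}\tilde\pi_l.
$$
By the choice of $c_0$, both are nonnegative combinations of profit functions. They are therefore convex and nonincreasing. By (2.2),
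$$\partial(c_0\pi_G+u)(q)=\partial\Pi(\lambda_kq),\qquad\partial\tilde u(q)=\partial\tilde\Pi(\lambda_kq).$$

Take $x\in K$ at which $q=\nabla G(x)$ exists and lies in $P$. Then $x\in-\partial\pi_G(q)$. For any $z\in-\partial u(q)$ and $\tilde z\in-\partial\tilde u(q)$, the vectors $c_0x+z$ and $\tilde z$ are thus total demands of $\theta$ and $\tilde\theta$ at $\lambda_kq$. With $\phi=|D|1_B$, Lemma 2 gives

$$
|\Delta(\lambda_kq)|\le\phi(c_0x+z)+2\phi\Big(\frac{c_0x+z+\tilde z}2\Big). \tag{A.1}
$$

Here we used that $z,\tilde z\ge0$, so that both arguments lie between $c_0x/2$ and $\mathbf 1/2$. They are interior points of $B$, and $\phi$ is continuous at them.

**Step 2: a change of variables.** Let $H$ and $v$ be smooth functions on $\mathbb R^d$, with $\nabla^2H$ negative definite and $v$ convex. For $a>0$ put $T(x)=ax-\nabla v(\nabla H(x))$. If $x\ne x'$, $q=\nabla H(x)$ and $q'=\nabla H(x')$, then
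$$
\{T(x)-T(x')\}\cdot(q-q')=a(x-x')\cdot(q-q')-\{\nabla v(q)-\nabla v(q')\}\cdot(q-q')<0.
$$
So $T$ is injective. Its derivative is $aI+(\nabla^2v)(-\nabla^2H)$. The product of a positive semidefinite and a positive definite matrix has nonnegative eigenvalues, so the Jacobian determinant is at least $a^d$. Therefore

$$
\int\phi(T(x))^p\,dx\le a^{-d}\int\phi^p. \tag{A.2}
$$

**Step 3: approximation.** Replace $-G$ by the supremum of its supporting affine functions at the points of a compact neighborhood of $K$ in $\mathbb R^d_{++}$. Do the same for $u$ and $\tilde u$, using a neighborhood of $P$. The new functions are convex and Lipschitz on $\mathbb R^d$, and are unchanged on those neighborhoods. Convolve them with the $N(0,I/\nu)$ density, and subtract $|x|^2/\nu$ from the smoothed $G$. Call the results $G_\nu$, $u_\nu$ and $\tilde u_\nu$, and put
$$z_\nu(x)=-\nabla u_\nu(\nabla G_\nu(x)),\qquad\tilde z_\nu(x)=-\nabla\tilde u_\nu(\nabla G_\nu(x)).$$

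We use Theorem 24.5 of Rockafellar (1970). It states that if finite convex functions $v_\nu$ converge pointwise to a finite $v$ and $q_\nu\to q$, then $\partial v_\nu(q_\nu)$ eventually lies in any given neighborhood of $\partial v(q)$. For $x$ as in Step 1, it gives $\nabla G_\nu(x)\to q$. It then shows that every limit point of the bounded sequence $(z_\nu(x),\tilde z_\nu(x))$ is a pair $(z,\tilde z)$ allowed in (A.1). Hence
$$
|\Delta(\lambda_k\nabla G(x))|\le\liminf_\nu\Big\{\phi(c_0x+z_\nu(x))+2\phi\Big(\frac{c_0x+z_\nu(x)+\tilde z_\nu(x)}2\Big)\Big\}.
$$
Apply Fatou's lemma and Minkowski's inequality. Then use (A.2) with $H=G_\nu$, once with $(a,v)=(c_0,u_\nu)$ and once with $(a,v)=(c_0/2,(u_\nu+\tilde u_\nu)/2)$. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $a_j=\pi_j(\nabla G(x))$ and $\tilde a_j=\tilde\pi_j(\nabla G(x))$. By (2.2), $\tilde\mu_k-\mu_k=\Delta(\lambda_k\nabla G(x))$. Take $L^p(K)$ norms and use Lemma 3. If $J\ne\tilde J$, we obtain $\|D\|_{p,B}\ge c$. If $J=\tilde J$, we obtain, for every $j$ and every $G\in\{f_1,\dots,f_J,F\}$,

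$$
|\tilde\alpha_j-\alpha_j|+\|(\tilde\pi_j-\pi_j)(\nabla G)\|_{p,K}\le C\|D\|_{p,B}. \tag{A.3}
$$

At $q=\nabla f_j(x)$ we have $f_j(x)=\pi_j(q)+q\cdot x$ and $\tilde f_j(x)\le\tilde\pi_j(q)+q\cdot x$. Thus (A.3) with $G=f_j$ bounds the positive part of $\tilde f_j-f_j$. Interchanging the two firms bounds the negative part. ∎

**Lemma 4 (Entropy).** *For $0<\delta\le1$, the set $\{F_\theta:\theta\in\Theta\}$ contains a $\delta$-net for the supremum norm on $B$ with at most $\exp(C\delta^{-(d-1)/2})$ elements.*

*Proof.* Let $S=\{u\ge0:\sum_iu_i=1\}$. Associate with each technology $f$ the compact convex set $\{(u,y):u\in S,\ 0\le y\le f(u)\}$. These sets lie in a fixed bounded part of a $d$-dimensional affine space. Bronshtein (1976) proved that all compact convex subsets of such a region can be covered by $\exp(C\delta^{-(d-1)/2})$ Hausdorff balls of radius $\delta$. So, with a larger $C$, we can divide $\Theta$ into that many groups with the following property. Within a group $J$ is constant, and corresponding degrees and sets differ by at most $\delta$.

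Take $\theta$ and $\tilde\theta$ in one group and $w\in B$. Write an optimal allocation of $w$ for $\theta$ as $x^j=r_ju^j$, with $u^j\in S$ and $\sum_jr_j\le d$. There are $\tilde u^j\in S$ with $|\tilde u^j-u^j|\le\delta$ and $\tilde f_j(\tilde u^j)\ge f_j(u^j)-\delta$. The function $r^\alpha$ is Lipschitz in $\alpha\in[\eta,1]$, uniformly in $r\in[0,d]$. Hence $\tilde f_j(r_j\tilde u^j)\ge f_j(x^j)-C\delta$. Also $\sum_jr_j\tilde u^j\le w+d\delta\mathbf 1\le(1+C\delta)w$. Since all degrees are at most one,
$$
F(w)-C\delta\le\tilde F((1+C\delta)w)\le(1+C\delta)\tilde F(w).
$$
By symmetry, $|F-\tilde F|\le C\delta$ on $B$. Choose one firm from each group and rescale $\delta$. ∎

**Proof of Theorem 2(i).** We use the standard exponential bound for least squares over a finite set. For $\tau\in\Theta_n$ let
$$g_\tau=(F_\tau-F_\theta)1_B,\qquad R(\tau)=Eg_\tau(W)^2,\qquad\ell_i(\tau)=g_\tau(W_i)^2-2\varepsilon_ig_\tau(W_i).$$
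Then $\hat\theta$ minimizes $\sum_i\ell_i(\tau)$. Put $t=1/(4\bar\sigma^2)$. Since $g_\tau$ is uniformly bounded, A3 gives
$$
Ee^{-t\ell_i(\tau)}\le Ee^{-tg_\tau(W)^2/2}\le1-cR(\tau)\le e^{-cR(\tau)}.
$$
Summing over $\tau$ yields $E\exp\{cnR(\hat\theta)-t\sum_i\ell_i(\hat\theta)\}\le|\Theta_n|$. By Jensen's inequality,
$$
cn\,ER(\hat\theta)\le\log|\Theta_n|+tE\sum_i\ell_i(\hat\theta)\le\log|\Theta_n|+tn\min_\tau R(\tau).
$$
By Lemma 4 with $\delta=n^{-2/(d+3)}$, both terms are $O(n^{(d-1)/(d+3)})$. The density of $W$ is bounded below on $B$, so

$$
E\|F_{\hat\theta}-F_\theta\|_{2,B}^2\le Cn^{-4/(d+3)}. \tag{A.4}
$$

Now apply Theorem 1. ∎

**Proof of Theorem 2(ii).** Start from
$$f_l(x)=(x_1\cdots x_d)^{\alpha_l/d}\quad(l<J),\qquad f_J(x)=(x_1^2x_2\cdots x_d)^{\alpha_J/(d+1)}.$$
These technologies have negative definite Hessians on $\mathbb R^d_{++}$ and satisfy A4. For small $\eta$ they satisfy A1, and A2 with strict inequalities throughout $K$.

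Let $h=n^{-1/(d+3)}$, and let $U_0\subset\mathbb R^{d-1}_{++}$ be a closed cube. Let $k$ range over the $N\asymp h^{1-d}$ integer vectors with $h(k+[0,1]^{d-1})\subset U_0$. Take a smooth nonzero $\psi\ge0$ with compact support in $(0,1)^{d-1}$. For $\omega\in\{0,1\}^N$ put
$$
\psi_k(x)=\kappa h^2x_d^{\alpha_j}\psi(U(x)/h-k),\qquad f_j^\omega=f_j+\sum_k\omega_k\psi_k,
$$
and leave the other products unchanged.

On the compact set $\{x:x_d=1,\ U(x)\in U_0\}$, the perturbation has gradient $O(\kappa h)$ and Hessian $O(\kappa)$. By homogeneity, $f_j^\omega$ is a technology if $\kappa$ is a small enough constant. By (1.1), $|F^\omega-F|\le C\kappa h^2$ on $[0,1]^d$. As $F^\omega$ is concave and $F$ is smooth, the supergradients of $F^\omega$ converge to $\nabla F$ uniformly on $K$ and in $\omega$. Hence all these firms belong to $\Theta$ for large $n$.

The Varshamov–Gilbert lemma gives at least $2^{N/8}$ vectors $\omega$ with pairwise Hamming distances at least $N/8$. The Kullback–Leibler divergences between the corresponding samples are at most $Cn\kappa^2h^4\le C\kappa^2N$. For small $\kappa$, Fano's inequality shows that every procedure for identifying $\omega$ has maximal error probability bounded away from zero (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). Consequently:

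> (F) If the values of a parameter at these firms are pairwise at distance at least $r$, then every estimator of it has maximal expected error at least $cr$.

Choose $U_0$ and an interval $I$ of positive length with $\{r(u,1):u\in U_0,\ r\in I\}\subset K$. Then $\|f_j^\omega-f_j^{\omega'}\|_{2,K}\ge ch^2$ for any two selected vectors. Now (F) and Jensen's inequality give the claim. ∎

**Proof of Corollary 3.** Let $F^+$ and $\tilde F^+$ be the revenue functions that include the extra product, and put $D=\tilde F^+-F^+$. For $q\in P$ we have $f_0(x)\le\|x\|_\infty/\eta\le\lambda_kq\cdot x$. So $F^+(w)-\lambda_kq\cdot w$ has maximum $\Pi(\lambda_kq)$, attained at every total demand of $\theta$. Lemma 2 at these prices, and hence Lemma 3, hold with the new $D$. This proves the stability bound for $J$ and for $j\ge1$.

For $j=0$, let $x\in K$ and $q=\nabla f_0(x)$, and let $z\in-\partial\Pi(q)$. Then $f_0(x')\le q\cdot x'$ for all $x'\ge0$, with equality on the ray through $x$. Hence $F^+(z+tx)=\Pi(q)+q\cdot z+tf_0(x)$ for $t\ge0$. Also $\tilde F^+(z+x/4)\ge\tilde F^+(z+x/8)+\tilde f_0(x)/8$, because $\tilde f_0$ is superadditive. Therefore
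$$
\tilde f_0(x)-f_0(x)\le8\{D(z+x/4)-D(z+x/8)\}.
$$
For almost every $x\in K$, both arguments are interior points of $B$. Steps 2 and 3 of Lemma 3, with $G=f_0$, $u=\Pi$ and $a\in\{1/4,1/8\}$, bound the $L^p(K)$ norm of the positive part of $\tilde f_0-f_0$ by $C\|D\|_{p,B}$. Interchange the firms for the negative part. The proofs of Lemma 4 and (A.4) apply without change. ∎

**Proof of Theorem 4.** Write $x^l(q)=-\nabla\pi_l(q)$ and $w(q)=-\nabla\Pi(q)$. Here $\lambda$ denotes a tuple in $\Lambda$. Homogeneity and the definition of the weights give

$$
\sum_kc_k(\lambda)\,w(\lambda_kq)=x^j(q). \tag{A.5}
$$

Put $\gamma=\sup_K|\hat q-\nabla F|+1/n$. Evaluate (2.5) at $q^*$, at the tuple in A5, and at $w^k=w(\lambda_kq^*)$. This shows that the value attained by the approximate minimizer is $O(\gamma)$. At that minimizer, therefore, $\nabla F(w^k)=\lambda_k\hat q^*+O(\gamma)$. For small $\gamma$ it follows that $w^k=w(\lambda_k\hat q^*)+O(\gamma)$. By (A.5), $x^j(\hat q^*)=x+O(\gamma)$. Applying $\nabla f_j$ gives $\hat q^*=q^*+O(\gamma)$.

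By A6 there is a deterministic $\gamma_n=o(h^{s/2})$ that bounds both first-step errors with probability tending to one. The second step uses independent data. So it suffices to prove the theorem for arbitrary deterministic sequences $\hat q$ and $\hat q^*$ with errors at most $\gamma_n$. This also covers the true values.

We have $F(W_i)=\Pi(Q_i)+Q_i\cdot W_i$ and $\nabla\Pi(Q_i)=-W_i$. Taylor's theorem gives, uniformly for $W_i\in K$,
$$
Y_i-\hat Q_i\cdot W_i=\Pi(\hat Q_i)+\varepsilon_i+O(\gamma_n^2).
$$
Let $R_i=\zeta(\hat Q_i)\otimes m(T_i)$ and $A_l(t)=\sum_{|\nu|=s}D^\nu\beta_l(v^*)t^\nu/\nu!$. Expand each $\beta_l$ about $U(\hat q^*)$. Uniformly over observations with positive weight,

$$
Y_i-\hat Q_i\cdot W_i=R_i^\top\vartheta+h^s\sum_l\zeta_l(\hat Q_i)A_l(T_i)+\varepsilon_i+o(h^s), \tag{A.6}
$$

where the entry of $\vartheta$ that multiplies $\zeta_j\cdot1$ is $\beta_j(U(\hat q^*))$.

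Since $\gamma_n=o(h)$, we have $T_i=\{U(Q_i)-v^*\}/h+o(1)$ uniformly. Let $\Phi(t,q,w)$ be continuous and vanish unless $w\in K$ and $t$ lies in a fixed compact set. Uniform continuity and the substitution $v=v^*+ht$ give

$$
h^{1-d}E\,\Phi(T_i,\hat Q_i,W_i)\to\iint\Phi(t,\rho(v^*,1),w_\rho)\,g(v^*,\rho)\,dt\,d\rho. \tag{A.7}
$$

The corresponding sample average has variance $O(1/(nh^{d-1}))$, and $(n-n_0)/n\to1$.

It follows that the weighted Gram matrix of the $R_i$, divided by $nh^{d-1}$, converges in probability to $\Gamma\otimes M$. The matrix $\Gamma$ is positive definite. Indeed, the functions $\rho^{-b_l}$ are linearly independent on every interval, and by A5 the weight $\chi(w_\rho)g(v^*,\rho)$ is positive on some interval.

Let $\mathbf e_l$ denote the $l$th unit vector. By (A.7), the second term of (A.6) contributes
$$
h^s(\Gamma\otimes M)^{-1}\sum_l\Gamma\mathbf e_l\otimes\int mA_l\varphi+o_p(h^s)
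$$
to the estimated coefficients. The entry for $\check\beta_j$ is $h^s\int A_j\varphi_*+o_p(h^s)$.

By A3 the errors have conditional mean zero and bounded conditional fourth moments. So (A.7) and Lyapunov's theorem give
$$
(nh^{d-1})^{-1/2}\sum_{i>n_0}\chi(W_i)\varphi(T_i)R_i\varepsilon_i\ \xrightarrow{d}\ N\Big(0,\ \Omega\otimes\int mm^\top\varphi^2\Big).
$$
After multiplication by $(\Gamma\otimes M)^{-1}$, the entry for $\check\beta_j$ has variance $(\Gamma^{-1}\Omega\Gamma^{-1})_{jj}\int\varphi_*^2$.

Finally, $\nabla\pi_j(q^*)=-x$ implies $\pi_j(\hat q^*)+\hat q^*\cdot x=f_j(x)+O(\gamma_n^2)$. Thus
$$
\check f_j(x)-f_j(x)=\zeta_j(\hat q^*)\{\check\beta_j-\beta_j(U(\hat q^*))\}+o(h^s).
$$
All remainders are negligible because $h^s\asymp(nh^{d-1})^{-1/2}$. ∎

**Proof of Theorem 5(i).** Put $D=F_{\hat\theta}-F$. Concavity gives, almost everywhere,
$$
0\le\partial_iF(w)-\frac{F(w+t\mathbf e_i)-F(w)}t\le\partial_iF(w)-\partial_iF(w+t\mathbf e_i).
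$$
Let $t>0$ be small enough that $K+t\mathbf e_i\subset B$. The integral of the right side over $K$ is at most $Ct$, because $\partial_iF$ is bounded on $B$ and the two boxes differ by a set of volume $O(t)$. The same holds for $F_{\hat\theta}$. Hence
$$\|\nabla D\|_{1,K}\le C(t+\|D\|_{1,B}/t).$$
Take $t\asymp n^{-1/(d+3)}$. Then (A.4) gives $E\|\nabla D\|_{1,K}\le Cn^{-1/(d+3)}$.

Revenues are bounded below on $K$, so $|\hat e-e|\le C(|D|+|\nabla D|)$. If $\hat J=J$, we use (4.1), the Lipschitz property of $\hat\pi_j$ on $P$, and (A.3) with $G=F$ to obtain
$$
\|\hat y_j-y_j\|_{1,K}\le C(\|\nabla D\|_{1,K}+\|D\|_{1,B}).
$$
If $\hat J\ne J$, this inequality still holds, because its left side is bounded and $\|D\|_{1,B}\ge c$. Take expectations. ∎

**Proof of Theorem 5(ii).** Use the firms from the proof of Theorem 2(ii), with a new choice of $U_0$. Let $\xi(w)=-\nabla\pi_j(\nabla F(w))$ be the bundle that the unperturbed firm gives to product $j$. The map $\xi$ is a diffeomorphism of $\mathbb R^d_{++}$.

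Fix $w_0$ in the interior of $K$. We claim that $U(\xi(tw_0))$ has a nonzero derivative at $t=1$. Suppose not. Then the derivative of $\xi(tw_0)$ is parallel to $\xi(w_0)$. By Euler's identity, the derivative of $\nabla F(tw_0)=\nabla f_j(\xi(tw_0))$ is parallel to $q=\nabla F(w_0)$. Differentiate $tw_0=-\nabla\Pi(\nabla F(tw_0))$, and let $x^l$ be the demands at $q$. We find that
$$
w_0=\sum_lx^l\quad\text{is parallel to}\quad\nabla^2\Pi(q)\,q=\sum_l(1+b_l)x^l.
$$
Now $x^1,\dots,x^{J-1}$ are positive multiples of $(1/q_1,\dots,1/q_d)$. The bundle $x^J$ is a positive multiple of the linearly independent vector $(2/q_1,1/q_2,\dots,1/q_d)$. So $b_J$ would be a weighted average of $b_1,\dots,b_{J-1}$, which is impossible. This proves the claim.

Hence there are a coordinate $i$ and a neighborhood
$$\mathcal N=\{tw:|t-1|\le t_0,\ w\in S_0\}\subset K$$
on which $\partial_tU_i(\xi(tw))$ is bounded away from zero. Here $S_0$ is a small cap around $w_0$ in the sphere $|w|=|w_0|$. Choose $U_0$ and $I$ with $\{r(u,1):u\in U_0,\ r\in I\}\subset\xi(\mathcal N)$.

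The unperturbed allocation is always feasible, so $F^\omega(w)\ge F(w)+\sum_k\omega_k\psi_k(\xi(w))$. If $f_j^\omega=f_j$ near $\xi(w)$, that allocation still equates marginal products. By concavity it is then optimal, and $F^\omega(w)=F(w)$. For two selected vectors, $D=F^\omega-F^{\omega'}$ therefore satisfies
$$
|D(w)|\ge\sum_k|\omega_k-\omega'_k|\,\psi_k(\xi(w)),\qquad\text{so that}\qquad\int_{\mathcal N}|D|\ge ch^2.
$$

Moreover, $D(w)=0$ whenever $U_i(\xi(w))\in h\mathbb Z$. So for small $h$, every point of a radial segment of $\mathcal N$ is within $Ch$ of a zero of $D$ on that segment. The function $D$ is Lipschitz on $\mathcal N$. Integrating along the segments gives $\int_{\mathcal N}|D|\le Ch\int_{\mathcal N}|w\cdot\nabla D|$. Hence $\|w\cdot\nabla D\|_{1,K}\ge ch$.

By (4.1),
$$
w\cdot\nabla D=\sum_l\alpha_l(y_l^\omega-y_l^{\omega'})=(e^\omega-e^{\omega'})F^\omega+e^{\omega'}D,
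$$
and the last term is $O(h^2)$. So for large $n$ both $\sum_l\|y_l^\omega-y_l^{\omega'}\|_{1,K}$ and $\|e^\omega-e^{\omega'}\|_{1,K}$ are at least $ch$. Apply (F). ∎
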